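# The Price of Not Knowing $L$ in Classification Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification bandit algorithm decides whether at least $L$ of $K$ arms have means above a threshold, and its optimal allocation depends on $L$. We ask how much is lost when a single run must serve every $L$, and we determine the loss on every instance as the error probability $\delta$ tends to zero. If the task is to raise a lower confidence bound on the number of good arms, the worst-case factor is $e-\Theta((\log\log K/\log K)^{2/3})$. If both confidence bounds must move, it tends to $4.2848\ldots$ in expectation and to $2e$ in probability. A simple algorithm, Cap-Tracking, attains the three limiting constants. Its sampling rule uses $\delta$, and this is necessary: every sampling rule that ignores $\delta$ has worst-case factor at least $K$.

## 1 INTRODUCTION

We study the classification bandit problem (Tabata et al., 2021, 2023) when the count $L$ is not specified in advance. An agent samples $K$ arms, and an arm is good if its mean is at least $\xi$. Let $M$ be the number of good arms. The original problem asks whether $M\ge L$ for one given $L$. Our agent must answer this question for every $L$, each as early as it can. One may think of it as maintaining a shrinking confidence interval for $M$.

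**Example 1.1.** (Staging) *A specimen is graded by its number of malignant cells. Different cut-offs trigger different treatments, and each treatment should start as soon as its cut-off is confirmed.*

**Example 1.2.** (Open-ended audit) *An auditor reports that at least a certain number of suppliers are noncompliant. The audit may be ended at any time, so the reported number should always be as large as the elapsed time permits.*

Tabata et al. (2023) computed the optimal sample complexity $Q_L\log(1/\delta)$ for a single $L$. They observed that the optimal allocation can establish that $L$ good arms exist without identifying any of them. This effect puts different values of $L$ in conflict. Suppose that verifying three good arms individually costs $1$, $2$ and $2$ units of samples. The only optimal allocation for $L=1$ is $(1,0,0)$, and the only one for $L=2$ is $(\frac12,1,1)$. No run passes through both.

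The closest earlier problem with several stopping times is good arm identification (Kano et al., 2019), where good arms are named one at a time. The conflict does not arise there, because the $L$ easiest arms form nested sets. However, naming arms can take $K/4$ times as long as counting them (Section 5). Adaptive multiple testing (Jamieson and Jain, 2018; Lin et al., 2026) and 1-identification (Li and Cheung, 2026) also name arms. Kaufmann et al. (2018) treat one extreme value of $L$. Partial conjunction tests (Benjamini and Heller, 2008) bound the number of non-null hypotheses but do not choose the samples. Lee and Valiant (2021) estimate the fraction of good arms to a prescribed accuracy under a known gap. To our knowledge, the cost of competing with every $Q_L$ at once has not been studied.

Our contributions are as follows:

- We characterize the best competitive ratio on every instance, and show that one algorithm attains it on all instances.
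- We determine its worst case. For the questions with a positive answer, it is $e-\Theta((\log\log K/\log K)^{2/3})$. For all questions, it tends to
$$\rho^*=\min_{a>1}\frac{a(a+1)}{2\log a}=4.2848\ldots$$
If the deadlines must be met with probability tending to one, $\rho^*$ is replaced by $2e$.
- We propose Cap-Tracking, which attains $e$, $\rho^*$ and $2e$ in $O(K\log K)$ time per round.
- We show that every sampling rule that does not depend on $\delta$ has worst-case ratio at least $K$, which round robin attains. For a single $L$, such rules are asymptotically optimal.

The constants come from a connection with online bidding. The optimal randomized bidding ratio is $e$ (Chrobak et al., 2008), and randomly shifted geometric schedules are a standard device (Kao et al., 1996). Guo et al. (2026) obtained $\rho^*$ as the optimal expected ratio for contract scheduling with two problems. We do not claim these numbers as new in those settings. The new parts are the bandit results, including the allocation that makes the connection possible and the dependence on $K$.

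## 2 CLASSIFICATION BANDITS WITH UNSPECIFIED $L$

### 2.1 Problem Setting

Rewards are Bernoulli with unknown means $\boldsymbol\mu\in(0,1)^K$, and $\xi\in(0,1)$ is known. After $t$ rounds, arm $i$ has $N_i(t)$ draws and empirical mean $\hat\mu_i(t)$. We write $d$ for the Bernoulli Kullback–Leibler divergence and $\lambda=\log(1/\delta)$.

*Question $L$* asks whether $M\ge L$. For each $\delta$, an algorithm consists of a sampling rule, possibly randomized, and stopping times $\tau_1,\dots,\tau_K$. It answers question $L$ with "positive" or "negative" at time $\tau_L$.

**Definition 1** ($\delta$-correct). *An algorithm is $\delta$-correct if, for every model, the probability that it gives at least one wrong answer is at most $\delta$.*

We measure sample complexity on *regular* models, in which no mean equals $\xi$. Let $G^+$ and $G^-$ be the sets of good and bad arms. The *cost* of arm $i$ is
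$$C_i=\frac1{d(\mu_i,\xi)}\ \ge\ q_0:=\frac1{\max\{d(0,\xi),d(1,\xi)\}}.$$
If $L\le M$, question $L$ has *side* $\sigma=+$ and *rank* $k=L$. Otherwise it has side $\sigma=-$ and rank $k=K-L+1$.

**Definition 2** (settling). *An allocation $\boldsymbol S\in[0,\infty)^K$ settles $L$ if*
$$\sum_{i\in G^\sigma\setminus D}\frac{S_i}{C_i}\ge1\qquad\text{for all }D\subset[K]\text{ with }|D|\le k-1.\tag{1}$$

Let $Q_L$ be the least size $|\boldsymbol S|=\sum_iS_i$ of such an allocation. Theorem 1 and Remark 1 of Tabata et al. (2023) give
$$Q_L=\min_{I\subset G^\sigma,\ |I|\ge k}\ \frac{\sum_{i\in I}C_i}{|I|-k+1}.\tag{2}$$
By their Proposition 2, $Q_L$ is the characteristic time of question $L$ alone. We also apply these definitions to vectors of empirical means.

**Problem 1.** *Find a $\delta$-correct algorithm that minimizes*
$$\mathrm{Price}(\boldsymbol\mu)=\limsup_{\delta\to0}\ \max_{L\in[K]}\frac{\mathbb E_{\boldsymbol\mu}[\tau_L]}{Q_L\log(1/\delta)}.$$
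*In the one-sided version $\mathrm{Price}^+(\boldsymbol\mu)$, defined when $M\ge1$, the maximum is over $L\le M$.*

## 3 OPTIMAL ALLOCATION

### 3.1 Lower Bound and Its Attainability

A *chain* is a family of allocations $(\boldsymbol S^L)_L$, totally ordered coordinatewise, in which $\boldsymbol S^L$ settles $L$. Define
$$R(\boldsymbol\mu)=\inf_{\text{random chains}}\ \max_{L\in[K]}\frac{\mathbb E|\boldsymbol S^L|}{Q_L},$$
and define $R^+(\boldsymbol\mu)$ in the same way using only $L\le M$.

**Theorem 1.** *(a) Every $\delta$-correct algorithm has $\mathrm{Price}(\boldsymbol\mu)\ge R(\boldsymbol\mu)$ on every regular model. (b) One $\delta$-correct algorithm attains equality on all regular models. Both statements also hold for $\mathrm{Price}^+$ and $R^+$.*

**Remark 1.** An allocation that settles $L\le M$ also settles every smaller $L$. A one-sided chain can therefore be taken increasing in $L$ and replaced by its expectation, so $R^+$ is the value of a linear program.

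For costs $(1,2,2)$, every chain has $|\boldsymbol S^1|+|\boldsymbol S^2|\ge4$, whereas $Q_1+Q_2=7/2$. The chain $(\frac67,\frac17,\frac17)\le(\frac67,1,1)\le(1,2,2)$ then shows that $R^+=8/7$.

### 3.2 Capped Allocations

For a side $\sigma$ and a *cap* $q>0$, let
$$A(q)=\{i\in G^\sigma:C_i\le q\},\qquad F(q)=\sum_{i\in A(q)}C_i,\qquad w^\sigma_i(q)=\frac{C_i\,\mathbf 1[i\in A(q)]}{F(q)}.\tag{3}$$
These weights do not involve $L$, yet they serve every question whose complexity is at most the cap.

**Lemma 2.** *If question $L$ has side $\sigma$ and $Q_L\le q$, then $A(q)\neq\emptyset$ and $q\,\boldsymbol w^\sigma(q)$ settles $L$.*

*Proof.* A minimizer $I$ in (2) contains an arm of cost at most $q$ and satisfies $\sum_{i\in I}(1-C_i/q)\ge k-1$. Replacing $I$ by $A(q)$ cannot decrease this sum, so
$$k-1\le\sum_{i\in A(q)}\Big(1-\frac{C_i}q\Big)=|A(q)|-\frac{F(q)}q.\tag{4}$$
For $|D|\le k-1$ we obtain
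$$\sum_{i\in G^\sigma\setminus D}\frac{w_i^\sigma(q)}{C_i}\ge\frac{|A(q)|-k+1}{F(q)}\ge\frac1q.\tag{5}$$
□

**Remark 2.** (origin of $e$) Measure time in units of $\lambda$, and use cap $q$ at time $q$. From time $Q_L$ on, each sum in (1) grows at rate at least $1/q$. Question $L$ is thus settled by time $eQ_L$, because $\int_{Q_L}^{eQ_L}dq/q=1$.

### 3.3 Worst-Case Value

Let $\rho_K$ and $\rho_K^+$ be the suprema of $R$ and $R^+$ over regular models with $K$ arms. By Theorem 1, these are the minimax prices.

**Theorem 3.** *For every $K$, we have $\rho_K^+\le e$ and $\rho_K\le\rho^*$. As $K\to\infty$,*
$$e-\rho_K^+=\Theta\bigg(\Big(\frac{\log\log K}{\log K}\Big)^{2/3}\bigg)\qquad\text{and}\qquad\rho_K\to\rho^*.$$

Theorems 1 and 3 are proved in the supplementary material.

## 4 CAP-TRACKING

Cap-Tracking follows the weights (3), evaluated at the empirical means, by the cumulative tracking of Garivier and Kaufmann (2016). It applies the stopping condition of Tabata et al. (2023) to all $L$, with
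$$\beta(t,\delta)=\log(1/\delta)+K\log(t+1).$$

**Algorithm 1** Cap-Tracking

*Require:* $K,\xi,\delta$ and a schedule $(\sigma_t,q_t)_{t\ge1}$. For $t=1,2,\dots$:

1. Compute $A(q_t)$ and $\boldsymbol w(t)=\boldsymbol w^{\sigma_t}(q_t)$ from $\hat{\boldsymbol\mu}(t-1)$. Use uniform weights instead if some arm is undrawn, if $A(q_t)=\emptyset$, or if $t>\lambda^2$.
2. Draw an arm maximizing $\sum_{s\le t}w_i(s)-N_i(t-1)$.
3. Run Algorithm 2.

**Algorithm 2** StoppingCondition

1. Set $Z_i^\pm=N_i(t)\,d(\hat\mu_i(t),\xi)\,\mathbf 1[\pm(\hat\mu_i(t)-\xi)>0]$, with value $0$ for undrawn arms.
2. Answer "positive" to each open question $L$ for which the sum of the $Z_i^+$, without the $L-1$ largest, is at least $\beta(t,\delta)$.
3. Answer "negative" to each open question $L$ for which the sum of the $Z_i^-$, without the $K-L$ largest, is at least $\beta(t,\delta)$.

A round takes $O(K\log K)$ time, using sorting and partial sums.

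### 4.1 Schedules

Let $\eta=\lambda^{-1/9}$, and let $a=1.8350\ldots$ be the minimizer defining $\rho^*$.

- *One-sided:* $\sigma_t=+$ and $q_t=t/\lambda$.
- *Alternating:* the side changes every round, and $q_t=t/(2\lambda)$.
- *Randomized:* draw $V$ uniformly from $[0,2)$. Block $n\in\mathbb Z$ has cap $a^{n+V}$ and lasts $\lceil(1+\eta)^3\lambda a^{n+V}\rceil$ rounds. Its side is $+$ for even $n$ and $-$ for odd $n$. Run the blocks in order, starting with the one whose cap lies in $[q_0/a,q_0)$.

Each schedule begins with $\Theta(\lambda)$ rounds in which the cap is below $q_0$. These rounds are uniform. They supply the initial exploration, and their cost is included in the constants below.

### 4.2 Main Theorems

**Theorem 4.** (correctness) *Algorithm 2 is $\delta$-correct under any sampling rule.*

*Proof.* We use the method of mixtures (Robbins, 1970). Let $\mathcal L_{i,t}(p)$ be the likelihood of the rewards observed from arm $i$. For $s$ successes in $n$ draws,
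$$\int_0^1p^s(1-p)^{n-s}dp=\frac1{(n+1)\binom ns}\ge\frac{\max_pp^s(1-p)^{n-s}}{n+1}.$$
The mean-one martingale $\prod_i\int_0^1\mathcal L_{i,t}(p)\,dp/\mathcal L_{i,t}(\mu_i)$ is therefore at least $(t+1)^{-K}\exp\sum_iN_i(t)d(\hat\mu_i(t),\mu_i)$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_iN_i(t)\,d(\hat\mu_i(t),\mu_i)<\beta(t,\delta)\qquad\text{for all }t.\tag{6}$$
If "positive" is returned for some $L>M$, then $\sum_{i\in G^-}Z_i^+\ge\beta(t,\delta)$. For $i\in G^-$ we have $Z_i^+\le N_i(t)d(\hat\mu_i(t),\mu_i)$, so (6) fails. A wrong "negative" is handled symmetrically. □

**Theorem 5.** (sample complexity) *Fix a regular model and let $\delta\to0$. Cap-Tracking satisfies the following.*

*(a) With the one-sided schedule, $\mathbb E[\tau_L]\le(e+o(1))Q_L\lambda$ for all $L\le M$.*

*(b) With the randomized schedule, $\mathbb E[\tau_L]\le(\rho^*+o(1))Q_L\lambda$ for all $L$.*

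*(c) With the alternating schedule, $\tau_L\le(2e+o(1))Q_L\lambda$ for all $L$, both in expectation and with probability tending to one.*

*Proof.* Let $\mathcal G$ be the event that, for every arm $i$ and every $n\ge\sqrt\lambda$, the mean of its first $n$ rewards is within $\lambda^{-1/8}$ of $\mu_i$. For small $\delta$, on $\mathcal G$, each such mean lies on the correct side of $\xi$, and its cost is within a factor $1+\eta$ of $C_i$. The next lemma, proved in Section A.1, lets us work on $\mathcal G$.

**Lemma 6.** *We have $\mathbb P[\mathcal G^c]=o(\lambda^{-2})$. Suppose that Algorithm 2 is used and that $\min_iN_i(t)\ge t/(3K)$ for all $t\ge2\lambda^2$. If $T$ is a nonnegative random variable with $\tau_L\le T$ on $\mathcal G$, then $\mathbb E[\tau_L]\le\mathbb E[T]+O(1)$.*

The maximum in Step 2 of Algorithm 1 is positive, so $N_i(t)\le\sum_{s\le t}w_i(s)+1$ for all $i$ and $t$. Both the counts and the cumulative weights sum to $t$. Hence
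$$N_i(t)\ge\sum_{s\le t}w_i(s)-K.\tag{7}$$
For small $\delta$, this gives the sampling hypothesis of Lemma 6. It also shows that every arm has $\sqrt\lambda$ draws before the cap reaches $q_0$.

Fix $L$ with side $\sigma$, and put $Q'=(1+\eta)Q_L\ge q_0$. Call round $t$ *useful* if $\sigma_t=\sigma$ and $q_t\ge Q'$. On $\mathcal G$, in a useful round $t\le\lambda^2$, the empirical value of $Q_L$ is at most $q_t$. Lemma 2 applied to the empirical model gives
$$\sum_{i\in G^\sigma\setminus D}\frac{w_i(t)}{C_i}\ge\frac1{(1+\eta)q_t}\qquad(|D|\le k-1).$$
Suppose that $T\le\lambda^2$ satisfies
$$\sum_{\text{useful }t\le T}\frac1{q_t}\ge(1+\eta)^3\lambda.\tag{8}$$
By (7), at time $T$ we then have $\sum_{i\notin D}Z_i^\sigma\ge(1+\eta)\lambda-O(1)\ge\beta(T,\delta)$ for every such $D$. Thus $\tau_L\le T$ on $\mathcal G$. It remains to find $T$ for each schedule.

(a) The first useful round is $t_0=Q'\lambda+O(1)$, and the sum in (8) is at least $\lambda\log(T/t_0)$. So $T=(e+o(1))Q_L\lambda$ suffices.

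(b) One complete useful block satisfies (8). The first useful block has cap $Q'a^{V'}$, where $V'$ is uniform on $[0,2)$. It ends by
$$T=(1+\eta)^3\lambda Q'a^{V'}\frac a{a-1}+O(1).$$
Since $\mathbb E[a^{V'}]=(a^2-1)/(2\log a)$, we get $\mathbb E[T]=(\rho^*+o(1))Q_L\lambda$.

(c) Now $t_0=2Q'\lambda+O(1)$, and every second round from $t_0$ on contributes $2\lambda/t$. The sum is again at least $\lambda\log(T/t_0)$, so $T=(2e+o(1))Q_L\lambda$ suffices. □

The constant in (c) cannot be improved either. The following theorem is proved in Section A.4.

**Theorem 7.** *Let $\rho<2e$. For all large $K$, there is a regular model on which every $\delta$-correct algorithm satisfies $\mathbb P[\tau_L\le\rho Q_L\lambda\text{ for all }L]\to0$.*

## 5 COMPARISON WITH OTHER SAMPLING RULES

Our comparison is analytical, and we report no simulations.

**Naming arms.** Consider $K$ good arms of equal cost $C$. Naming $L$ of them requires $(1-o(1))LC\lambda$ samples (Kano et al., 2019), whereas $Q_L=KC/(K-L+1)$. At $L=\lceil K/2\rceil$ the ratio exceeds $K/4$.

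**Ignoring $\delta$.** The sampling rules of C-Tracking, D-Tracking and P-Tracking do not use $\delta$. The next result applies to these rules, and to any way of mixing them over $L$ that is also independent of $\delta$.

**Theorem 8.** *If the sampling rule of a $\delta$-correct algorithm does not depend on $\delta$, then $\sup_{\boldsymbol\mu}\mathrm{Price}^+(\boldsymbol\mu)\ge K$. Round robin with Algorithm 2 has $\mathrm{Price}(\boldsymbol\mu)\le K$ on every regular model.*

The proof is in Section A.7. Informally, a rule that does not know $\delta$ cannot tell which questions it has already answered, so it must keep working on all of them.

## 6 CONCLUSION

One run can reach every correct lower bound on the number of good arms within a factor $e$ of the time needed by a specialized algorithm. It can answer every classification question within a factor $\rho^*$. Both constants are optimal, and neither is attainable by a sampling rule that ignores $\delta$. All of these results are first-order in $\log(1/\delta)$ for a fixed model. The price at moderate confidence and the rate at which $\rho_K$ approaches $\rho^*$ remain open.

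## References

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics*, 64.

Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica*, 50.

Degryse, M., Saakour, I., Dürr, C., and Angelopoulos, S. (2026). The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

Guo et al. (2026). Are exponential schedules best on average? arXiv:2605.09781.

Jamieson, K. and Jain, L. (2018). A bandit approach to multiple testing with false discovery control. arXiv:1809.02235.

Kano, H., Honda, J., Sakamaki, K., Matsuura, K., Nakamura, A., and Sugiyama, M. (2019). Good arm identification via bandit feedback. *Machine Learning*, 108.

Kao, M.-Y., Reif, J. H., and Tate, S. R. (1996). Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131.

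Kaufmann, E., Koolen, W. M., and Garivier, A. (2018). Sequential test for the lowest mean: From Thompson to Murphy sampling. *NeurIPS*.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Li, Z. and Cheung, W. C. (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.

Lin, Z., Ma, W., Ren, Z., and Wei, Y. (2026). Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41.

Tabata, K., Komiyama, J., Nakamura, A., and Komatsuzaki, T. (2023). Posterior tracking algorithm for classification bandits. *AISTATS*.

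Tabata, K., Nakamura, A., and Komatsuzaki, T. (2021). Classification bandits: Classification using expected rewards as imperfect discriminators. *PAKDD*.

# Supplementary Material

## A LEMMAS AND PROOFS

### A.1 Proof of Lemma 6

Hoeffding's inequality gives
$$\mathbb P[\mathcal G^c]\le2K\sum_{n\ge\sqrt\lambda}e^{-2n\lambda^{-1/4}}=o(\lambda^{-2}).$$
Let $t\ge2\lambda^2$. If $|\hat\mu_i(t)-\mu_i|\le|\mu_i-\xi|/2$ for all $i$, then every $i\in G^\sigma$ has $Z_i^\sigma\ge ct$, for a constant $c>0$ depending on the model. This exceeds $\beta(t,\delta)$ for small $\delta$, so $\tau_L\le t$.

By Hoeffding's inequality and a union bound over sample sizes at least $t/(3K)$, the probability $\mathbb P[\tau_L>t]$ is exponentially small in $t$, uniformly over small $\delta$. Hence $\mathbb E[(\tau_L-2\lambda^2)_+]=O(1)$. Now take expectations in
$$\tau_L\le T+2\lambda^2\mathbf 1[\mathcal G^c]+(\tau_L-2\lambda^2)_+.\qquad\square$$

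### A.2 Proof of Theorem 1

The lower bound uses a change of measure in the manner of Lai and Robbins (1985).

**Lemma 9.** *Fix a regular model, a $\delta$-correct algorithm and $\epsilon\in(0,1)$. With probability tending to one, $\boldsymbol N(\tau_L)/((1-\epsilon)\lambda)$ settles $L$ for every $L$ with $\tau_L<\infty$.*

*Proof.* By a union bound, it suffices to treat one $L$ and one $D\subset G^\sigma$ of size $k-1$. Put $U=G^\sigma\setminus D$. Obtain $\boldsymbol\mu'$ by moving each arm of $U$ just across $\xi$, so that $d(\mu_i,\mu_i')\le(1+\epsilon/2)/C_i$. This reverses the answer to question $L$.

Let $\mathcal B$ be the event that $\tau_L<\infty$, the answer is correct for $\boldsymbol\mu$, and $\sum_{i\in U}N_i(\tau_L)/C_i<(1-\epsilon)\lambda$. Then $\mathbb P_{\boldsymbol\mu'}[\mathcal B]\le\delta$.

By Kolmogorov's maximal inequality, the following holds with $\mathbb P_{\boldsymbol\mu}$-probability $1-O(1/\lambda)$: for all $i\in U$ and $n\le C_i\lambda$, the log-likelihood ratio of the first $n$ rewards of arm $i$ is at most $nd(\mu_i,\mu_i')+\epsilon\lambda/(4K)$. If $\mathcal B$ also holds, the total log-likelihood ratio at $\tau_L$ is at most $(1-\epsilon/4)\lambda$. Therefore
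$$\mathbb P_{\boldsymbol\mu}[\mathcal B]\le O(1/\lambda)+e^{(1-\epsilon/4)\lambda}\delta\to0.$$
A wrong answer has probability at most $\delta$, which completes the proof. □

*Proof of Theorem 1(a).* We may assume that the price is finite. The vectors $\boldsymbol N(\tau_L)$ are totally ordered. Conditionally on the event of Lemma 9, their rescalings form a random chain. Hence
$$\max_L\frac{\mathbb E[\tau_L]}{Q_L\lambda}\ge(1-o(1))(1-\epsilon)R(\boldsymbol\mu).$$
Let $\delta\to0$ and then $\epsilon\to0$. □

*Proof of Theorem 1(b).* Use Algorithm 2 with the following sampling rule.

1. Draw every arm $\lceil\sqrt\lambda\rceil$ times, and let $\boldsymbol\nu$ be the empirical means.
2. If $\boldsymbol\nu$ is regular, sample a chain for $\boldsymbol\nu$ with $\mathbb E[|\boldsymbol S^L|\mid\boldsymbol\nu]\le(R(\boldsymbol\nu)+\eta)Q_L(\boldsymbol\nu)$ for all $L$. Truncate coordinate $i$ at $C_i(\boldsymbol\nu)$, which preserves both (1) and the order.
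3. Go through the chain in increasing order. At $\boldsymbol S^L$, bring each $N_i$ up to at least $(1+\eta)^3\lambda S_i^L$.
4. Switch to round robin when the chain is finished, when there is no chain, or after round $\lambda^2$, whichever comes first.

Let $\mathcal G_0\supset\mathcal G$ be the event that $\boldsymbol\nu$ has the same sides as $\boldsymbol\mu$ and costs within a factor $1+\eta$. On $\mathcal G_0$, rescaling allocations gives $Q_L(\boldsymbol\nu)\le(1+\eta)Q_L$ and $R(\boldsymbol\nu)\le(1+\eta)^2R(\boldsymbol\mu)$. The step for $\boldsymbol S^L$ ends by
$$T=(1+\eta)^3\lambda|\boldsymbol S^L|+K(\sqrt\lambda+2)=O(\lambda).$$
On $\mathcal G$, the stopping statistic for $L$ is at least $(1+\eta)\lambda$ when that step ends. Thus $\tau_L\le T$ for small $\delta$. Apply Lemma 6 to $T\mathbf 1[\mathcal G_0]$. □

The same proofs apply to the questions $L\le M$.

### A.3 Hard Models and Rounding

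The bounds $\rho^+_K\le e$ and $\rho_K\le\rho^*$ follow from Theorems 1(a), 4 and 5. For the lower bounds, let $K$ be large and set
$$g=\lceil\log K\rceil,\quad m=\Big\lfloor\frac{\log(K/2)}{\log g}\Big\rfloor,\quad h=m^{-2/3},\quad\ell=mh,\quad c_j=e^{jh}.$$
Take $\lfloor K/2\rfloor$ good arms and let the others be bad. Split each side into $m$ groups, so that the first $j$ groups contain $g^j$ arms in total for $j<m$. Give every arm of group $j$ the cost $c_j$. Bernoulli means realize these costs after a common rescaling, which changes no ratio.

Let $(\sigma,j)$ be the question on side $\sigma$ whose rank exceeds the size of the first $j-1$ groups by one. Taking the $g^j$ cheapest arms in (2) gives
$$Q_{\sigma,j}\le\frac{g}{g-1}\,c_j.\tag{9}$$

Given a chain, replace $\boldsymbol S^{\sigma,j}$ by the smallest of the $\boldsymbol S^{\sigma,j'}$ with $j'\ge j$. The result is still a chain for these $2m$ questions, it is no larger, and it is nondecreasing in $j$. We assume this form below. Write $|\boldsymbol S|_\sigma=\sum_{i\in G^\sigma}S_i$.

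A *bid set* is a set $B\subset[m]$ that contains $m$. Its cost for target $j$ is
$$T_B(j)=\sum\{c_l:\ l\in B,\ l\le\min(B\cap[j,m])\},\qquad T_B(0)=0.$$
The next lemma rounds a chain to a bid set by sampling on a shifted lattice. Compare the bidding functions of Degryse et al. (2026).

**Lemma 10.** *For each chain and each side $\sigma$, there is a random bid set $B$ with $\mathbb E[T_B(j)]\le|\boldsymbol S^{\sigma,j}|_\sigma$ for all $j$.*

*Proof.* Let $y^j_l$ be the sum of $S_i^{\sigma,j}/c_l$ over group $l$ of side $\sigma$. Taking $D$ to be the first $j-1$ groups in (1) gives $\sum_{l\ge j}y_l^j\ge1$. Put $z_l=y_l^l$. By monotonicity, $z_l\le y_l^j$ for $l<j$ and $z_l\ge y_l^j$ for $l\ge j$.

Let $s_j=\sum_{l<j}z_l$, and define $c(s)=c_l$ on $[s_l,s_{l+1})$. Take $V$ uniform on $[0,1)$. Put $l$ in $B$ when $[s_l,s_{l+1})$ meets $V+\mathbb Z$. Since $z_m\ge1$, we have $m\in B$. The first lattice point at or after $s_j$ is below $s_j+1$, so
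$$\mathbb E[T_B(j)]\le\sum_{l<j}c_lz_l+\int_{s_j}^{s_j+1}c(s)\,ds.$$
The integral is the minimum of $\sum_{l\ge j}c_ly_l$ subject to $0\le y_l\le z_l$ and $\sum_{l\ge j}y_l\ge1$. The vector $(y_l^j)_{l\ge j}$ is feasible for this problem. The right side is therefore at most $\sum_lc_ly_l^j=|\boldsymbol S^{\sigma,j}|_\sigma$. □

### A.4 Lower Bound on $\rho_K^+$ and Proof of Theorem 7

**Lemma 11.** *There are weights $\omega_j\ge0$, not all zero, such that every bid set satisfies*
$$\sum_j\omega_jT_B(j)\ge\big(e-O(h+\ell^{-2})\big)\sum_j\omega_jc_j.$$

*Proof.* Let $\psi(s)=\sin^2(\pi s/\ell)$ on $[0,\ell]$ and $\psi=0$ elsewhere. Then $\psi'$ is $O(\ell^{-2})$-Lipschitz and $\psi'^2\le4\pi^2\ell^{-2}\psi$. Define
$$W(s)=\sup_{s'\ge s}e^{-s'}\int_s^{s'}\psi,\qquad\omega_j=W((j-1)h)-W(jh).$$
The function $W$ is nonincreasing and $W(\ell)=0$. Write the bids as $e^{u_1}<\dots<e^{u_N}=e^\ell$, and put $u_0=0$. Target $j$ pays for bid $n$ exactly when $jh>u_{n-1}$. Thus
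$$\sum_j\omega_jT_B(j)=\sum_ne^{u_n}W(u_{n-1})\ge\int_0^\ell\psi=\frac\ell2.\tag{10}$$

We next bound $\sum_j\omega_jc_j$. For $u\ge0$, put $x=\min(|u-1|,1)$. There is an absolute $c>0$ with $ue^{-u}\le1/e-cx^2$, and also $|u^2e^{-u}-1/e|\le x$. Taylor's formula, with $\psi$ and $\psi'$ evaluated at $s$, gives
$$\begin{aligned}e^sW(s)&\le\sup_{u\ge0}e^{-u}\Big(u\psi+\frac{u^2}2\psi'\Big)+O(\ell^{-2})\\&\le\frac{\psi+\psi'/2}e+\sup_{x\ge0}\Big(\frac{|\psi'|x}2-c\psi x^2\Big)+O(\ell^{-2})\\&=\frac{\psi+\psi'/2}e+O(\ell^{-2}).\end{aligned}$$
In particular, $W(0)=O(\ell^{-2})$. Summation by parts and the monotonicity of $W$ yield
$$\sum_j\omega_jc_j\le e^h\Big(W(0)+\int_0^\ell e^sW(s)\,ds\Big)\le e^h\frac\ell{2e}\big(1+O(\ell^{-2})\big).$$
Combine this with (10). □

Since $h=\ell^{-2}=m^{-2/3}$, Lemmas 10 and 11 show that every chain satisfies, on each side,
$$\sum_j\omega_j|\boldsymbol S^{\sigma,j}|_\sigma\ge\big(e-O(m^{-2/3})\big)\sum_j\omega_jc_j.\tag{11}$$
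Take expectations for $\sigma=+$ and use (9). This gives $R^+\ge e-O(m^{-2/3}+1/g)$, which is the lower bound on $\rho_K^+$ in Theorem 3.

*Proof of Theorem 7.* Use the model of Section A.3, and suppose that the probability does not tend to zero. By Lemma 9, for every $\epsilon\in(0,1)$ there is a deterministic chain with $|\boldsymbol S^L|\le\rho Q_L/(1-\epsilon)$ for all $L$. One of $\boldsymbol S^{+,j}$ and $\boldsymbol S^{-,j}$ dominates the other, so
$$|\boldsymbol S^{+,j}|_++|\boldsymbol S^{-,j}|_-\le\frac{\rho g\,c_j}{(1-\epsilon)(g-1)}.$$
Adding (11) for the two sides and letting $\epsilon\to0$ gives $\rho\ge2e-O(m^{-2/3})$. This is false for large $K$. □

### A.5 Lower Bound on $\rho_K$

The bound (13) below is a bidding form of the logarithmic-average bound of Guo et al. (2026). We give a short direct proof by a potential function.

The minimizer $a$ satisfies $(1+2a)\log a=1+a$, and hence $\kappa:=a+2a^2=2\rho^*$. For $u,v>0$, put $p=\max(u,v)$ and $r=p/\min(u,v)$, and define
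$$\Psi(u,v)=\kappa\log p-\phi(r),\qquad\phi(r)=a^2\log\min(r,4).$$

**Lemma 12.** *Raising one of $u,v$ to a larger value $x$ increases $\Psi$ by at most $x/u+x/v$.*

*Proof.* Add the tangent inequalities $z\ge a(1+\log(z/a))$ and $z'\ge a^2(1+\log(z'/a^2))$. The constant terms cancel, and we get
$$z+z'\ge a\log z+a^2\log z'.\tag{12}$$

*Case $x>p$.* Put $z=x/p$, so that $x/u+x/v=z+zr$. The new ratio is at least $z$, so the increase is at most $\kappa\log z-\phi(z)+a^2\log r$. If $z\le4$, this equals $a\log z+a^2\log(zr)$, and (12) applies. If $z>4$, then $z>a^2$, and
$$z+zr-a^2\log r-\kappa\log z\ \ge\ 2z-\kappa\log z\ \ge\ \kappa\Big(1-\log\frac\kappa2\Big)>-4>-\phi(z).$$

*Case $x\le p$.* The new ratio is $r'=p/x<r$, and $x/u+x/v=(1+r)/r'$. The increase is zero if $r'\ge4$. Otherwise put $\bar r=\min(r,4)$. Since $5e/4>3.39>a^2$,
$$\frac{1+r}{r'}\ge\frac54\cdot\frac{\bar r}{r'}\ge\frac{5e}4\log\frac{\bar r}{r'}\ge\phi(r)-\phi(r').\qquad\square$$

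Take a chain in the hard model, and obtain $B_+$ and $B_-$ from Lemma 10. List the $2m$ questions in the order of the chain, with $j$ increasing on each side. If $j'$ questions of the other side precede $(\sigma,j)$, set
$$T(\sigma,j)=T_{B_\sigma}(j)+T_{B_{-\sigma}}(j').$$
The chain is ordered, so Lemma 10 gives $\mathbb E[T(\sigma,j)]\le|\boldsymbol S^{\sigma,j}|$.

Start each side at level $c_0=1$ and go through the list. At $(\sigma,j)$, if the level of $\sigma$ is below $c_j$, place the next bid of $B_\sigma$ and raise the level to that bid. Then $T(\sigma,j)$ is the total of the bids placed so far.

Let $x_n$ be the $n$th bid and $(u_n,v_n)$ the levels before it. This bid is paid by every question above the current level of its side. With $\omega'_j=1/c_{j-1}-1/c_j$, it follows that
$$\sum_{\sigma,j}\omega_j'T(\sigma,j)\ge\sum_nx_n\Big(\frac1{u_n}+\frac1{v_n}-\frac2{c_m}\Big).$$
We have $\sum_nx_n\le\sum_\sigma T(\sigma,m)$, and $\Psi$ goes from $0$ to $\kappa\ell$. Lemma 12 therefore gives
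$$\sum_{\sigma,j}\omega_j'T(\sigma,j)+\frac2{c_m}\sum_\sigma T(\sigma,m)\ge2\rho^*\ell.\tag{13}$$
Take expectations over the rounding and over a random chain, and use (9). We obtain
$$R\ge\frac{g-1}g\cdot\frac{\rho^*mh}{m(e^h-1)+2}\longrightarrow\rho^*.\qquad\square$$

### A.6 Upper Bound on $\rho_K^+$

Fix any regular model with $K$ arms and $M\ge1$, where $K$ is large. In this subsection the side is $+$, all implicit constants are absolute, and
$$h=\frac1{16}\Big(\frac{\log\log K}{\log K}\Big)^{2/3}.$$
We show that $R^+\le e^{1-h/8}$, which completes the proof of Theorem 3. The idea is that a slightly smaller cap works almost as well unless $F$ grows steeply, and $K$ arms allow little steep growth.

**Step 1: steep points are rare.** Put $f(s)=F(e^s)$. Call $s$ *steep* if $f(s)>h^{-1/2}f(s-h)$. In a bounded interval $J$, take a maximal set $s_1<\dots<s_n$ of steep points at mutual distances at least $h$.

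If $n\ge1$, some cost lies in $(e^{s_1-h},e^{s_1}]$, so $f(s_1)\ge e^{s_1-h}$. Also $f(s_{i+1})\ge h^{-1/2}f(s_i)$ and $f(s_n)\le Ke^{s_n}$. Hence
$$\tfrac12(n-1)\log(1/h)\le\log K+|J|+h.$$
For large $K$, the steep points of $J$ therefore have measure at most
$$2hn\le\frac{|J|}2+3h+\frac{4h\log K}{\log(1/h)}.\tag{14}$$

**Step 2: the path.** Let $b(s)=0$ at steep points and $b(s)=h$ elsewhere. Define
$$\chi(s)=\sup_{u\ge s}\int_s^u\Big(\frac h2-b(v)\Big)dv.$$
By (14) and $\log(1/h)\ge\frac12\log\log K$, for large $K$,
$$0\le\chi\le3h^2+\frac{4h^2\log K}{\log(1/h)}\le\frac{\sqrt h}4.\tag{15}$$
For $s<s'$, the definition gives
$$\int_s^{s'}\Big(\frac h2-b\Big)\le\chi(s)-\chi(s')\le\frac h2(s'-s).$$
So $\chi$ is Lipschitz, with $-h/2\le\chi'\le b-h/2$ almost everywhere. The function $t(s)=e^{s-\chi(s)}$ increases from $0$ to $\infty$. Define the nondecreasing path
$$\boldsymbol S(s)=\int_{-\infty}^s\boldsymbol w^+\big(e^{u-b(u)}\big)\,dt(u),$$
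where $\boldsymbol w^+(q)=0$ if $A(q)$ is empty. Then $|\boldsymbol S(s)|\le t(s)$.

**Step 3: the rate of progress.** Fix $L\le M$. Let $s_L=\log Q_L$, take $s\ge s_L$, and put $q=e^{s-b(s)}$. If $q\ge Q_L$, then (5) gives the rate $1/q$.

Otherwise $s<s_L+h$ and $s$ is not steep, so $F(q)\ge\sqrt h f(s)>0$. At most $h^{-1/2}F(q)/q$ good arms have costs in $(q,e^s]$. Each contributes at most $h$ to the sum in (4) at the cap $e^s$. Hence
$$L-1\le|A(q)|-e^{-h}\frac{F(q)}q+\sqrt h\,\frac{F(q)}q.$$
The first inequality of (5) now gives a rate of at least $(1-2\sqrt h)/q$.

**Step 4: integration.** Define $s'$ by $t(s')=e^{1-h/8}Q_L$. Put $\chi_1=\chi(s')$ and $\Delta=s'-s_L=1-h/8+\chi_1$. By Step 3, each sum in (1) for $\boldsymbol S(s')$ is at least $I-O(h^{3/2})$, where
$$I=\int_{s_L}^{s'}e^{b(s)-\chi(s)}\big(1-\chi'(s)\big)\,ds.$$
On this interval, $\chi(s)\le\chi_1+(s'-s)h/2$ and
$$e^b(1-\chi')\ge(1+b)(1-b+h/2)\ge1+h/2-h^2.$$
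Jensen's inequality gives $I\ge(1+h/2-h^2)\,e^{-\chi_1}\Delta\,e^{-h\Delta/4}$.

By (15), $(\Delta-1)^2\le h/16$. Using $\log\Delta\ge(\Delta-1)-(\Delta-1)^2$, we conclude that
$$\log I\ge\frac h2-\frac h8-\frac h{16}-\frac h4-O(h^{3/2})=\frac h{16}-O(h^{3/2}).$$
For large $K$, the allocation $\boldsymbol S(s')$ therefore settles $L$, and its size is at most $e^{1-h/8}Q_L$. As $L$ varies, these allocations lie on one nondecreasing path, so they form a chain. □

### A.7 Proof of Theorem 8

For the upper bound, an optimal allocation for $L$ has all coordinates at most $Q_L$. On $\mathcal G$, round robin thus answers $L$ by round $K\lceil(1+\eta)^2Q_L\lambda\rceil$. Apply Lemma 6.

For the lower bound, fix $\epsilon\in(0,1)$. Let all arms be good, with $C_{i+1}=C_i/\epsilon$. Then $Q_L\le C_L/(1-\epsilon)$. Suppose that $P=\mathrm{Price}^+(\boldsymbol\mu)$ is finite. Interpolate the counts linearly in time and define
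$$Y_L(t)=\epsilon t+\sum_{i\ge L}\epsilon^{\,i-L}N_i(t).$$
The law of these processes does not depend on $\delta$. They satisfy $\sum_LY_L(t)\le\theta t$, where $\theta=K\epsilon+1/(1-\epsilon)$. Let $T_L$ be the inverse function of $Y_L$, so that $T_L(x)\le x/\epsilon$.

Given a large $x$, choose $\delta$ so that $x=(1-\epsilon)C_L\lambda$. Lemma 9 with $D=\{1,\dots,L-1\}$ shows that $T_L(x)\le\tau_L$ with probability $1-o(1)$. Hence
$$\mathbb E[T_L(x)]\le\Big(\frac P{(1-\epsilon)^2}+o(1)\Big)x\qquad(x\to\infty).\tag{16}$$

On the other hand, for $X>1/\epsilon$, Fubini's theorem gives
$$\int_1^X\frac{T_L(x)}{x^2}dx=\int_0^\infty\Big(\frac1{\max(Y_L(t),1)}-\frac1X\Big)_+dt\ge\int_{1/\epsilon}^X\frac{dt}{Y_L(t)}-1.$$
By the Cauchy–Schwarz inequality, $\sum_L1/Y_L(t)\ge K^2/(\theta t)$. Therefore, on every sample path,
$$\sum_L\int_1^X\frac{T_L(x)}{x^2}dx\ge\frac{K^2}\theta\log(\epsilon X)-K.$$
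Take expectations, use (16), divide by $\log X$, and let $X\to\infty$. This yields $P\ge(1-\epsilon)^2K/\theta$, which tends to $K$ as $\epsilon\to0$. □
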